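\documentclass[preprint]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{pifont}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\skewn}[1]{\operatorname{skew}(#1)}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\begin{frontmatter}
\title{On the even and odd singular values of Lyapunov operators and the last case of the Byers--Nash conjecture}
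\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A statement of Byers and Nash from 1987, later recognized to be a conjecture, asserts that the largest singular value of the Lyapunov operator $Y\mapsto AY+YA^\top$ is attained at a symmetric matrix. It is known to be true for order $n\le 5$ and false for $n\ge7$. We prove it in the remaining order $n=6$, as the first of a full set of interlacing inequalities: for every real or complex $A$ of order $n\le6$ and every $j$, the $j$th largest singular value on symmetric matrices is at least the $j$th largest on skew-symmetric matrices. For $n=7$ the inequalities hold after the index is shifted by one, which is optimal. The proof compares the two spectra through a Chern class on the flag manifold. By the same method, for Hermitian positive definite $A,B$ of order $n\le7$, the $j$th smallest even eigenvalue of $A\otimes B+B\otimes A$ is at most its $j$th smallest odd eigenvalue. For every $n\ge8$ this fails for some complex pair, already at $j=1$. We also show that for every $n\ge 8$ the Byers--Nash conjecture fails for some stable real matrix.
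\end{abstract}
\end{frontmatter}

\section{Introduction}

Lyapunov equations in control theory, and the Newton systems of semidefinite optimization, have symmetric matrices as their unknowns. The operators involved also act on skew-symmetric matrices, and a norm or condition number computed from their Kronecker form takes both actions into account. It is therefore useful to know when the symmetric part alone determines these quantities and, more generally, how the two parts of the spectrum are ordered. We determine the exact range of dimensions for two such ordering statements. One of them is the Byers--Nash conjecture.

We work over the complex numbers. The spaces of $n$-by-$n$ complex symmetric ($Y^\top=Y$) and skew-symmetric ($Y^\top=-Y$) matrices are denoted by $\bS^n$ and $\bK^n$, and $\skewn{n}:=n(n-1)/2$. We use the inner product $\ip{Y}{Y'}:=\trace(YY'^*)$ and its norm $\norm{\cdot}_F$. For a Hermitian form $q$, the number of its positive eigenvalues is denoted by $\iota(q)$.

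\begin{definition}
For $A,B\in\C^{n\times n}$, let
\[
\cC_{A,B}(Y):=AYB^\top+BYA^\top,\qquad \cL_A(Y):=\cC_{A,I}(Y)=AY+YA^\top .
\]
The matrix of $\cC_{A,B}$ is the \emph{Jordan-Kronecker product} $A\otimes B+B\otimes A$, and $\cL_A$ is the \emph{Lyapunov operator} of $A$.
\end{definition}

These operators leave $\bS^n$ and $\bK^n$ invariant. Following \cite{KT}, we call the restriction to $\bS^n$ \emph{even} and the restriction to $\bK^n$ \emph{odd}. The even and odd singular values of $\cL_A$ are written
\[
\sigma_1^+\ge\sigma_2^+\ge\cdots\qquad\text{and}\qquad \sigma_1^-\ge\sigma_2^-\ge\cdots .
\]
When $A,B$ are Hermitian, so is $\cC_{A,B}$. Its even and odd eigenvalues are written in increasing order, as
\[
\mu_1^+\le\mu_2^+\le\cdots\qquad\text{and}\qquad \mu_1^-\le\mu_2^-\le\cdots .
\]
If $A$ and $B$ are real, then all these numbers agree with the ones defined on real symmetric and real skew-symmetric matrices.

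Three elementary facts are used throughout. First, if $Y,Y'$ both lie in $\bS^n$ or both lie in $\bK^n$, then transposing inside the trace gives
\begin{equation}\label{eq:pairing}
\ip{\cL_A(Y)}{Y'}=2\trace(AYY'^*).
\end{equation}
Second, for unitary $Q$, replacing $A,B$ by $QAQ^*,QBQ^*$ amounts to the isometry $Y\mapsto QYQ^\top$. It therefore changes none of the spectra above. Third, if $A=A_1\oplus A_2$ and $B=B_1\oplus B_2$, then the even (odd) part of $\cC_{A,B}$ is unitarily equivalent to the direct sum of the even (odd) parts of $\cC_{A_1,B_1}$ and $\cC_{A_2,B_2}$ and the operator
\begin{equation}\label{eq:mixed}
Y\mapsto A_1YB_2^\top+B_1YA_2^\top
\end{equation}
on the off-diagonal block. The last summand is the same for both parities.

The paper is organized as follows. Section~2 discusses earlier work and collects the results in Table~\ref{table:summary}. Section~2.1 proves the interlacing theorems for Lyapunov operators (Theorem~\ref{thm:lyap}) and for positive definite pairs (Theorem~\ref{thm:pd}). Section~2.2 contains counterexamples in order eight and above, and Section~3 lists questions that remain open. Three polynomial identities needed in the proofs are verified by hand in Appendix~A.

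\section{Main Results}

Byers and Nash \cite{BN} studied the extreme singular vectors of $\cL_A$ in connection with the conditioning of the Lyapunov equation. They proved that the smallest singular value has a symmetric singular vector when $A$ is stable, though not for general $A$. They also stated that $\sigma_1^+\ge\sigma_1^-$ for every real $A$. Chen and Tian \cite{CT15} found an error in the proof of this statement and established it for $n\le5$. The problem was also posed in \cite{CZQ}, and it was solved for nonnegative, nonpositive and tridiagonal matrices in \cite{FLYL}. Recently, Kressner and Vandereycken used a numerical search and exact certificates to prove the following.
\begin{quote}
\cite[Theorem 2 and Corollary 4]{KV} \emph{For every $n\ge7$ there is a real $n$-by-$n$ matrix $A$ with $\sigma_1^->\sigma_1^+$.}
\end{quote}
They left $n=6$ as the only open case.

A parallel line of work began with the conjectures of Tun\c{c}el and Wolkowicz \cite{TW} on the interlacing of the even and odd eigenvalues of $\cC_{A,B}$ for real symmetric $A,B$. Kalantarova and Tun\c{c}el \cite{KT} proved interlacing when one factor has rank at most two, and they gave counterexamples for $n\ge4$. They also conjectured that $\mu_1^+\le\mu_1^-$ for real positive definite pairs. We take from \cite{KT} the point of view that the entire spectra should be compared, and we study the following two halves of interlacing.

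\begin{definition}\mbox{}
\begin{itemize}
\item \textbf{Upper Interlacing Property}: $A$ has this property if the singular values of $\cL_A$ satisfy $\sigma_j^+\ge\sigma_j^-$ for all $j\le\skewn{n}$.
\item \textbf{Lower Interlacing Property}: a Hermitian pair $A,B$ has this property if the eigenvalues of $\cC_{A,B}$ satisfy $\mu_j^+\le\mu_j^-$ for all $j\le\skewn{n}$.
\end{itemize}
The \emph{weak} form of either property is the inequality for $j=1$.
\end{definition}

The Byers--Nash conjecture is thus weak upper interlacing for real matrices, and the conjecture of \cite{KT} is weak lower interlacing for real positive definite pairs. Table~\ref{table:summary} summarizes what is now known. As far as we know, the inequalities of Theorem~\ref{thm:lyap} with $j\ge2$ are new for $n=4,5$ as well.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l|l}
\hline
\textbf{Upper interlacing for $A$} & \textbf{$j=1$} & \textbf{all $j$}\\
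\hline
$n\le5$ & $\checkmark$ \cite{CT15} (real $A$) & $\checkmark$ Thm.~\ref{thm:lyap}\\
$n=6$ & $\checkmark$ Thm.~\ref{thm:lyap} & $\checkmark$ Thm.~\ref{thm:lyap}\\
any $n$, $\rank(A-cI)\le3$ & $\checkmark$ Thm.~\ref{thm:lyap} & $\checkmark$ Thm.~\ref{thm:lyap}\\
$n=7$ & \xmark\ \cite{KV} & with shift one, Thm.~\ref{thm:lyap}\\
$n\ge8$ & \xmark\ \cite{KV} & \xmark\\
$n\ge8$, $A$ real and stable & \xmark\ Prop.~\ref{prop:stable} & \xmark\\
\hline\hline
\textbf{Lower interlacing for $A,B\succ0$} & \textbf{$j=1$} & \textbf{all $j$}\\
\hline
$n\le7$, real or complex & $\checkmark$ Thm.~\ref{thm:pd} & $\checkmark$ Thm.~\ref{thm:pd}\\
$n\ge8$, complex & \xmark\ Prop.~\ref{prop:pdfail} & \xmark\\
$n\ge8$, real & $\checkmark$ Prop.~\ref{prop:real} & \xmark\ for $n\ge16$, Prop.~\ref{prop:pdfail}\\
\hline
\end{tabular}
\caption{Validity of the two interlacing properties.}
\label{table:summary}
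\end{table}

The rank-two theorem of \cite{KT} is proved by changing the signs of some entries of a skew-symmetric matrix so that it becomes symmetric. We also change signs, but in a basis that is shown to exist by a topological argument. Chern classes on the flag manifold were used by An and \DJ okovi\'c \cite{AD} to produce zero patterns under unitary similarity, and Lemma~\ref{lem:zero} below adapts their method. We add a projective factor in order to reach all singular values, in the spirit of the cohomological index of \cite{FR}. The new ingredient is the system of equations to which this method is applied. It concerns a pair of matrices under unitary congruence, and some of its equations are not linear in the pair.

\subsection{Cases where interlacing properties hold}

Let $N:=\skewn{n}$, $z=(z_1,\dots,z_n)$ and $\Delta(z):=\prod_{i<j}(z_i-z_j)$. For a polynomial $R$, define
\[
\cA(R)(z):=\sum_{\tau}\frac{R(z_{\tau(1)},\dots,z_{\tau(n)})}{\Delta(z_{\tau(1)},\dots,z_{\tau(n)})},
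\]
where $\tau$ runs over all permutations. Since alternating polynomials are divisible by $\Delta$, this is a symmetric polynomial. If $R$ is homogeneous of degree $N+\delta$, then $\cA(R)$ is homogeneous of degree $\delta$.

Let $\Sigma$ be the unit sphere of $\C^k$, and let $\varphi:U(n)\times\Sigma\to\C$ be continuous. Let $\alpha_1,\dots,\alpha_n$ be integers with even sum $2e$. We say that $\varphi$ has \emph{weight} $\ell(z)=\sum_i\alpha_iz_i$ if
\[
\varphi(DQ,\omega v)=d_1^{\alpha_1}\cdots d_n^{\alpha_n}\,\omega^e\,\varphi(Q,v)
\]
for all unitary $D=\Diag(d_1,\dots,d_n)$ and all $|\omega|=1$. We say that $\varphi$ is \emph{neutral} if instead $\varphi(DQ,\omega v)=\omega\,\varphi(Q,v)$. The all-ones vector is denoted by $\one$.

\begin{lemma}\label{lem:zero}
Let $0\le\delta<k$, and let $\varphi_1,\dots,\varphi_r$ have weights $\ell_1,\dots,\ell_r$. Suppose that $\ell_1\cdots\ell_r$ divides a homogeneous polynomial $R\in\mathbb{Q}[z]$ of degree $N+\delta$ with $\cA(R)(\one)\ne0$. Then $\varphi_1,\dots,\varphi_r$ and any $k-1-\delta$ neutral functions have a common zero.
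\end{lemma}

\begin{proof}
The torus of pairs $(D,\omega)$ acts freely on $U(n)\times\Sigma$. The quotient is the product of the manifold of complete flags in $\C^n$ with $\C P^{k-1}$. By Borel's theorem \cite{Borel} and the K\"unneth formula, its rational cohomology ring is $\mathbb{Q}[z,h]/\mathcal{I}$. Here $z_i$ and $h$ are the first Chern classes of the line bundles associated with the characters $d_i$ and $\omega$. The ideal $\mathcal{I}$ is generated by $h^k$ and the elementary symmetric polynomials in $z$ of positive degree.

A function of weight $\ell$ is a section of a line bundle with first Chern class $\ell(z)+eh=\ell(z+\frac h2\one)$. A neutral function is a section of a line bundle with first Chern class $h$. Suppose that there is no common zero. Then the direct sum of these line bundles has a nowhere vanishing section, so its top Chern class is zero \cite[\S\S9, 14]{MS}. That is, $h^{k-1-\delta}\prod_i\ell_i(z+\frac h2\one)\in\mathcal{I}$, and hence
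\begin{equation}\label{eq:inideal}
h^{k-1-\delta}R(z+\tfrac h2\one)\in\mathcal{I}.
\end{equation}

Now apply $\cA$ in the variables $z$, and then set $z=0$. Since $\cA(gs)=\cA(g)s$ for symmetric $s$, this sends every element of $\mathcal{I}$ to a multiple of $h^k$. Since $\Delta$ is translation invariant, it sends the polynomial in \eqref{eq:inideal} to $2^{-\delta}\cA(R)(\one)\,h^{k-1}\neq0$. This is a contradiction.
\end{proof}

For $W\in\bK^n$, let $W^u$ be its strictly upper triangular part and let $\widehat W:=W^u+(W^u)^\top$. So $\widehat W$ is obtained from $W$ by changing the signs below the diagonal. For unitary $Q$, let
\[
S_Q(W):=Q^*\,\widehat{QWQ^\top}\;\overline{Q}.
\]
The map $S_Q:\bK^n\to\bS^n$ is a linear isometry, and $S_{DQ}=S_Q$ for every diagonal unitary $D$. The next proposition is the main step of the paper.

\begin{proposition}\label{prop:key}
Let $n=6+\delta$ with $\delta\in\{0,1\}$. Let $\mathcal{V}\subseteq\bK^n\times\bK^n$ be a subspace of dimension $k>\delta$, and let $f_1,\dots,f_{k-1-\delta}$ be linear functionals on $\bS^n\times\bS^n$. Then there are a nonzero $(W,W')\in\mathcal{V}$ and a unitary $Q$ such that $U:=S_Q(W)$ and $U':=S_Q(W')$ satisfy
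\[
UU'^*=WW'^*\qquad\text{and}\qquad f_i(U,U')=0\ \text{ for all } i.
\]
\end{proposition}

\begin{proof}
Identify $\mathcal{V}$ linearly with $\C^k$, and write $v=(W,W')$. For $(Q,v)\in U(n)\times\Sigma$, partition
\[
W_Q:=QWQ^\top=\begin{bmatrix}E&X\\-X^\top&F\end{bmatrix},\qquad
W'_Q:=QW'Q^\top=\begin{bmatrix}E'&X'\\-X'^\top&F'\end{bmatrix},
\]
with diagonal blocks of orders $3+\delta$ and $3$. Define the $(3+\delta)$-by-$3$ matrix
\[
\Gamma:=E^u\,\overline{X'}+X\,\overline{F'^u},
\]
and consider the following equations in $(Q,v)$:
\begin{enumerate}[(a)]
\item $E'_{ij}=0$ and $F_{ij}=0$ for $i<j$;
\item $X_{ij}=0$ and $X'_{ij}=0$ for $i>j+\delta$;
\item $\Gamma_{ij}=0$ for $i<j+\delta$;
\item $f_i(S_Q(W),S_Q(W'))=0$ for all $i$.
\end{enumerate}

We first show that any solution has the required property. We have
\[
\Gamma_{ij}=\sum_{l>i}E_{il}\overline{X'_{lj}}+\sum_{l<j}X_{il}\overline{F'_{lj}} .
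\]
If $i\ge j+\delta$, then every term vanishes by (b). Together with (c), this gives $\Gamma=0$. By (a) we have $E'=0$ and $F=0$, and block multiplication gives
\begin{align*}
W_Q(W'_Q)^*&=\begin{bmatrix}XX'^*&-E\,\overline{X'}-X\,\overline{F'}\\0&X^\top\overline{X'}\end{bmatrix},\\[1mm]
\widehat{W_Q}\,\big(\widehat{W'_Q}\big)^*&=\begin{bmatrix}XX'^*&\widehat E\,\overline{X'}+X\,\overline{\widehat{F'}}\\0&X^\top\overline{X'}\end{bmatrix}.
\end{align*}
Since $\widehat E+E=2E^u$ and $\widehat{F'}+F'=2F'^u$, the upper right blocks differ by $2\Gamma=0$. So the two products are equal. Multiplying by $Q^*$ on the left and by $Q$ on the right gives $WW'^*=UU'^*$.

It remains to show that a solution exists. Write $z=(x_1,\dots,x_{3+\delta},y_1,y_2,y_3)$. Replacing $(Q,v)$ by $(DQ,\omega v)$ multiplies the $(a,b)$ entries of $W_Q$ and $W'_Q$ by $d_ad_b\,\omega$. Hence $E'_{ij}$ has weight $x_i+x_j$, $F_{ij}$ has weight $y_i+y_j$, and both $X_{ij}$ and $X'_{ij}$ have weight $x_i+y_j$. In each term of $\Gamma_{ij}$, the factor $\omega$ and the factor belonging to the index $l$ cancel against their conjugates. Hence $\Gamma_{ij}$ has weight $x_i-y_j$. The functions in (d) are neutral.

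The product of the weights in (a)--(c) is
\begin{equation}\label{eq:P}
P_n:=\prod_{i<j}(x_i+x_j)\prod_{i<j}(y_i+y_j)\prod_{i>j+\delta}(x_i+y_j)^2\prod_{i<j+\delta}(x_i-y_j).
\end{equation}
Its degree is $15=\skewn{6}$ for $n=6$ and $21=\skewn{7}$ for $n=7$. By Proposition~\ref{prop:numbers} in Appendix~A,
\[
\cA(P_6)=12,\qquad \cA(y_1P_7)=-4(z_1+\dots+z_7).
\]
So Lemma~\ref{lem:zero} applies with $R=P_6$ when $\delta=0$, and with $R=y_1P_7$ when $\delta=1$.
\end{proof}

The case $k=1$ is a factorization theorem.

\begin{corollary}\label{cor:factor}
For all $W,W'\in\bK^6$ there are $U,U'\in\bS^6$ such that
\[
UU'=WW',\qquad \norm{U}_F=\norm{W}_F,\qquad \norm{U'}_F=\norm{W'}_F .
\]
\end{corollary}

\begin{proof}
We may assume that $(W,W')\ne(0,0)$. Apply Proposition~\ref{prop:key} to the line spanned by $(W,W'^*)$. By homogeneity, $S_Q(W)S_Q(W'^*)^*=WW'$ for some $Q$. Take $U:=S_Q(W)$ and $U':=S_Q(W'^*)^*$.
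\end{proof}

By \eqref{eq:pairing}, this already gives $\sigma_1^+\ge\sigma_1^-$ for $n=6$. Larger values of $k$ give the remaining inequalities.

\begin{thm}\label{thm:lyap}
Let $A\in\C^{n\times n}$.
\begin{enumerate}[(i)]
\item If $n\le6$, then $\sigma_j^+\ge\sigma_j^-$ for all $j\le\skewn{n}$.
\item The same holds for arbitrary $n$ if $\rank(A-cI)\le3$ for some $c\in\C$.
\item If $n=7$, then $\sigma_j^+\ge\sigma_{j+1}^-$ for all $j\le20$.
\end{enumerate}
\end{thm}

\begin{proof}
For $t\ge0$, let $\nu^\pm(t)$ be the number of indices $j$ with $\sigma^\pm_j>t$. It suffices to show that $\nu^+(t)\ge\nu^-(t)-\delta$ for all $t\geq0$, with $\delta=0$ in (i) and (ii) and $\delta=1$ in (iii). Indeed, if $\sigma_j^+<\sigma_{j+\delta}^-$, then $t=\sigma_j^+$ gives $\nu^+(t)\le j-1$ and $\nu^-(t)\ge j+\delta$.

Suppose first that $n=6+\delta$ with $\delta\in\{0,1\}$. Consider the Hermitian form
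\[
q(Y,Y'):=2\operatorname{Re}\ip{\cL_A(Y)}{Y'}-t\norm{Y}_F^2-t\norm{Y'}_F^2 .
\]
Let $q^+$ and $q^-$ be its restrictions to $\bS^n\times\bS^n$ and $\bK^n\times\bK^n$. The eigenvalues of $q^\pm$ are the numbers $\sigma_j^\pm-t$ and $-\sigma_j^\pm-t$, so $\iota(q^\pm)=\nu^\pm(t)$.

Let $k:=\nu^-(t)$, and suppose for a contradiction that $\nu^+(t)\le k-1-\delta$. Then $k>\delta$, and there are $k-1-\delta$ linear functionals on $\bS^n\times\bS^n$ such that $q^+\le0$ on their common kernel. Also, $q^-$ is positive definite on some subspace $\mathcal{V}$ of dimension $k$. Proposition~\ref{prop:key} gives a nonzero $(W,W')\in\mathcal{V}$ and a pair $(U,U')$ in that common kernel with $UU'^*=WW'^*$. Moreover, $\norm{U}_F=\norm{W}_F$ and $\norm{U'}_F=\norm{W'}_F$. By \eqref{eq:pairing},
\[
0\ge q^+(U,U')=q^-(W,W')>0,
\]
which is impossible. This proves (iii), and it proves (i) for $n=6$.

The operator \eqref{eq:mixed} contributes equally to both parities. So the difference $\nu^+(t)-\nu^-(t)$ is additive under direct sums of matrices. This difference is zero for a zero matrix and nonnegative for any scalar matrix. For $n<6$, we therefore obtain (i) by applying the case $n=6$ to $A\oplus0$.

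For (ii), we may assume that $n>6$. Choose a subspace of dimension six containing the ranges of $A-cI$ and $(A-cI)^*$. It is invariant under $A$ and $A^*$, and $A$ acts as $cI$ on its orthogonal complement. So $A$ is unitarily similar to $A_1\oplus cI$ with $A_1$ of order six, and additivity completes the proof.
\end{proof}

Combining Theorem~\ref{thm:lyap} with the counterexamples of \cite{KV} completes the solution of the problem of Byers and Nash.

\begin{corollary}
The largest singular value of $\cL_A$ is attained at a real symmetric matrix for every real $n$-by-$n$ matrix $A$ if and only if $n\le6$. For $n=7$, the shift by one in Theorem~\ref{thm:lyap}(iii) cannot be removed.
\end{corollary}

\begin{remark}
If $B$ is unitary, then $\cC_{A,B}(Y)=B\,\cL_{B^*A}(Y)\,B^\top$. So parts (i) and (iii) of Theorem~\ref{thm:lyap} hold for the singular values of every Jordan-Kronecker product with a unitary factor. For general $B$, the inequality with $j=1$ fails already for $n=4$ \cite{CT16}.
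\end{remark}

\begin{remark}
The proof shows where the number six comes from. With two blocks of order $m$, conditions (a)--(c) with $\delta=0$ consist of $5m(m-1)/2$ equations, while the flag manifold has complex dimension $m(2m-1)$. The number of equations is at most the dimension precisely when $m\le3$. For $n=7$ the two counts are also equal, but the counterexample of \cite{KV} forces $\cA(P_7)=0$.
\end{remark}

We turn to positive definite pairs. For Hermitian $H,G$, define the self-adjoint operator
\[
\Phi_{H,G}(Y):=HY+YH^\top+GYG^\top .
\]
It leaves $\bS^n$ and $\bK^n$ invariant. Let $A,B$ be Hermitian positive definite and let $t>0$. The substitution $Z=A^{-1/2}Y(A^{-1/2})^\top$ preserves parity, and it gives
\begin{equation}\label{eq:congr}
\begin{gathered}
t\norm{Z}_F^2-\ip{\cC_{A,B}(Z)}{Z}=\ip{\Phi_{H,G}(Y)}{Y},\\
\text{where}\quad H:=-A^{-1/2}BA^{-1/2},\quad G:=\sqrt t\,A^{-1}.
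\end{gathered}
\end{equation}

\begin{proposition}\label{prop:seven}
Let $H,G$ be Hermitian matrices of order seven. Then $\Phi_{H,G}$ has at least as many positive eigenvalues on $\bS^7$ as on $\bK^7$.
\end{proposition}

\begin{proof}
Let $q(Y):=\ip{\Phi_{H,G}(Y)}{Y}$, and suppose that the assertion is false. Then, for some $k\geq1$, the form $q$ is positive definite on a subspace $\mathcal{V}\subseteq\bK^7$ of dimension $k$, while $q\le0$ on the common kernel of $k-1$ linear functionals $f_i$ on $\bS^7$. Identify $\mathcal{V}$ with $\C^k$. For $(Q,W)\in U(7)\times\Sigma$, partition
\[
W_Q:=QWQ^\top=\begin{bmatrix}E&X\\-X^\top&F\end{bmatrix},\qquad
G_Q:=QGQ^*=\begin{bmatrix}G_1&M\\M^*&G_2\end{bmatrix},
\]
with diagonal blocks of orders $3$ and $4$. Let $T:=MX^\top$, which is $3$-by-$3$. Consider the equations
\[
E_{ij}=0,\quad F_{ij}=0,\quad T_{ij}-T_{ji}=0\quad(i<j),\qquad f_i(S_Q(W))=0 .
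\]
Write $z=(x_1,x_2,x_3,y_1,\dots,y_4)$. The first three families have weights $x_i+x_j$, $y_i+y_j$ and $x_i+x_j$, and the last family is neutral. The product of the weights divides
\begin{equation}\label{eq:R}
R_7:=\Delta(x)\,\Delta(y)\prod_{i<j}(x_i+x_j)^2\prod_{i<j}(y_i+y_j).
\end{equation}
This polynomial has degree $21$, and $\cA(R_7)=288$ by Proposition~\ref{prop:numbers}. By Lemma~\ref{lem:zero} with $\delta=0$, the equations have a solution $(Q,W)$.

Let $U:=S_Q(W)$. Since $E=0$ and $F=0$, we have $W_Q=V-V^\top$ and $\widehat{W_Q}=V+V^\top$, where $V:=\left[\begin{smallmatrix}0&X\\0&0\end{smallmatrix}\right]$. Both matrices, multiplied by their own adjoints, give $XX^*\oplus X^\top\overline X$. Hence $UU^*=WW^*$, and by \eqref{eq:pairing} the terms containing $H$ are the same in $q(U)$ and $q(W)$. Therefore
\begin{align*}
q(U)-q(W)&=4\operatorname{Re}\ip{G_QV^\top G_Q^\top}{V}
=4\operatorname{Re}\trace\big(MX^\top\overline M X^*\big)\\
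&=4\operatorname{Re}\trace\big(T\,\overline T\big)=4\norm{T}_F^2\ge0,
\end{align*}
where the last equality holds because $T$ is symmetric. So $q(U)\ge q(W)>0$, although $U$ lies in the common kernel of the $f_i$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:pd}
Let $A,B$ be real or complex Hermitian positive definite matrices of order $n\le7$. Then $\mu_j^+\le\mu_j^-$ for all $j\le\skewn{n}$.
\end{thm}

\begin{proof}
Let $n=7$. All eigenvalues of $\cC_{A,B}$ are positive. By \eqref{eq:congr}, Sylvester's law of inertia and Proposition~\ref{prop:seven}, for every $t>0$ there are at least as many even eigenvalues below $t$ as odd ones. Taking $t=\mu_j^+$ gives $\mu_j^-\ge\mu_j^+$.

For $n<7$, apply this to $A\oplus\rho I$ and $B\oplus\rho I$ of order seven. By \eqref{eq:mixed}, each new eigenvalue is either $2\rho^2$ or $\rho$ times an eigenvalue of $A+B$. For large $\rho$, the new eigenvalues exceed all the original ones.
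\end{proof}

The next lemma is a known Perron--Frobenius statement \cite{EHK}. We include the short proof by absolute values, which is the argument of Lieb \cite{Lieb}.

\begin{lemma}\label{lem:pf}
Let $H,G$ be Hermitian, and let $\Psi(Y):=HY+YH+GYG$. The largest eigenvalue of $\Psi$ has a positive semidefinite eigenvector. If only scalar matrices commute with both $H$ and $G$, then this eigenvalue is simple and has a positive definite eigenvector.
\end{lemma}

\begin{proof}
The operator $\Psi$ is self-adjoint and commutes with $Y\mapsto Y^*$. So the eigenspace $\mathcal{E}$ of its largest eigenvalue is spanned by Hermitian matrices. Let $Y\in\mathcal{E}$ be Hermitian, with positive and negative parts $Y_+$ and $Y_-$, and let $|Y|:=Y_++Y_-$. Then $|Y|$ has the same norm as $Y$, and
\[
\ip{\Psi(|Y|)}{|Y|}-\ip{\Psi(Y)}{Y}=4\trace(GY_+GY_-)\ge0 .
\]
Hence $|Y|\in\mathcal{E}$, which proves the first claim.

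Now assume that only scalar matrices commute with $H$ and $G$. Let $Y\in\mathcal{E}$ be positive semidefinite, and let $Yv=0$. From $v^*\Psi(Y)v=0$ we get $YGv=0$. Then $\Psi(Y)v=0$ gives $YHv=0$. So $\ker Y$ is invariant under $G$ and $H$, and its orthogonal projector commutes with both. Thus $Y=0$ or $Y\succ0$. Passing to absolute values, we see that every singular Hermitian element of $\mathcal{E}$ is zero. Fix $Y_0\succ0$ in $\mathcal{E}$. For each Hermitian $Y\in\mathcal{E}$, the matrix $Y-sY_0$ is singular for some real $s$, and so $Y=sY_0$.
\end{proof}

For real pairs, the lemma gives the inequality with $j=1$ in every order, as conjectured in \cite{KT}. We record this for completeness and do not claim it as new. It is standard Perron--Frobenius theory, and it is closely related to the results on symmetric minimizers in \cite{BN,CT16}.

\begin{proposition}\label{prop:real}
If $A,B$ are real symmetric positive definite matrices of order $n\ge2$, then $\mu_1^+\le\mu_1^-$.
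\end{proposition}

\begin{proof}
Use \eqref{eq:congr} with $t$ equal to the smallest eigenvalue of $\cC_{A,B}$. Then the largest eigenvalue of $\Phi_{H,G}$ is zero, and its eigenspace corresponds to the eigenspace of $\cC_{A,B}$ for $t$. Since $H$ and $G$ are real, $\Phi_{H,G}=\Psi$. By Lemma~\ref{lem:pf}, its kernel contains a nonzero $Y\succeq0$. It then also contains the nonzero symmetric matrix $Y+Y^\top$.
\end{proof}

\subsection{Cases where interlacing properties fail}

In the proof of Proposition~\ref{prop:real}, reality turned a positive semidefinite eigenvector into a symmetric one. A quaternionic structure turns it into a skew-symmetric one. Let
\[
J:=I_4\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
We call an $8$-by-$8$ matrix $M$ \emph{quaternionic} if $\overline M=J^{-1}MJ$. These matrices form a real algebra.

\begin{lemma}\label{lem:quat}
Let $H,G$ be Hermitian and quaternionic, and suppose that only scalar matrices commute with both. Then the largest eigenvalue of $\Phi_{H,G}$ is simple, and its eigenvector is skew-symmetric.
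\end{lemma}

\begin{proof}
We have $JH^\top=HJ$ and $JG^\top=GJ$, so $\Phi_{H,G}(YJ)=\Psi(Y)J$. By Lemma~\ref{lem:pf}, the eigenspace in question is spanned by a matrix $YJ$ with $Y\succ0$. This eigenspace is invariant under transposition, so $(YJ)^\top=\pm YJ$. On the other hand, $(YJ)^\top=-(JY^\top J^{-1})J$ and $JY^\top J^{-1}\succ0$. Hence the sign is negative.
\end{proof}

\begin{example}\label{ex:eight}
Let $Z_1:=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $Z_2:=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and define the real matrices
\[
H_0:=\Diag(1,2,3,4)\otimes I_2,\qquad
K_0:=\begin{bmatrix}0&Z_1&Z_1&Z_2\\-Z_1&0&Z_1&0\\-Z_1&-Z_1&0&Z_1\\-Z_2&0&-Z_1&0\end{bmatrix}.
\]
Then $H_0$ and $iK_0$ are Hermitian and quaternionic, and only scalar matrices commute with both. Moreover, $\norm{K_0}_2\le3$.
\end{example}

\begin{proof}
The matrix $H_0$ is symmetric and commutes with $J$. The matrix $K_0$ is skew-symmetric and anticommutes with $J$. This gives the first claim.

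A matrix commuting with $H_0$ has the form $C_1\oplus C_2\oplus C_3\oplus C_4$ with $2$-by-$2$ blocks. Suppose that it also commutes with $K_0$. The blocks $(1,2)$, $(1,3)$ and $(2,3)$ give $C_2=C_3=Z_1C_1Z_1$ and $C_3=Z_1C_2Z_1=C_1$. So $C_1=C_2=C_3$, and this matrix commutes with $Z_1$. The block $(3,4)$ gives $C_4=C_1$. The block $(1,4)$ then shows that $C_1$ commutes with $Z_2$, so $C_1$ is scalar.

Finally, each block row and each block column of $K_0$ has at most three nonzero blocks, all of norm one.
\end{proof}

The following proposition shows that the bound $n\le7$ in Theorem~\ref{thm:pd} is sharp for complex pairs. It also shows that Proposition~\ref{prop:real} does not extend to the second eigenvalue.

\begin{proposition}\label{prop:pdfail}\mbox{}
\begin{enumerate}[(i)]
\item For every $n\ge8$, there are complex Hermitian positive definite $A,B$ of order $n$ with $\mu_1^-<\mu_1^+$.
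\item For every $n\ge16$, there are real symmetric positive definite $A,B$ of order $n$ with $\mu_2^-<\mu_2^+$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $A:=H_0$ and $B:=4I+iK_0$. Both are positive definite and quaternionic. Let $t$ be the smallest eigenvalue of $\cC_{A,B}$, and let $H,G$ be as in \eqref{eq:congr}. Since $A^{-1/2}$ is a real polynomial in $A$, both $H$ and $G$ are quaternionic. A matrix commuting with $H$ and $G$ commutes with $A$ and $B$, so it is scalar. The largest eigenvalue of $\Phi_{H,G}$ is zero. By Lemma~\ref{lem:quat} and \eqref{eq:congr}, the eigenvalue $t$ of $\cC_{A,B}$ is simple and has a skew-symmetric eigenvector $W$. This proves (i) for $n=8$.

(ii) For $M\in\{A,B\}$, the real matrix $\left[\begin{smallmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{smallmatrix}\right]$ is unitarily similar to $M\oplus\overline M$, and hence to $I_2\otimes M$. The unitary matrix can be chosen independently of $M$. For the pair $I_2\otimes A$, $I_2\otimes B$, the smallest eigenvalue is $t$, and its eigenspace is $\{C\otimes W: C\in\C^{2\times2}\}$. This space has a symmetric part of dimension one and a skew-symmetric part of dimension three. Thus $\mu_2^-=t<\mu_2^+$ for $n=16$.

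In both parts, larger orders are obtained by adjoining $\rho I$ with $\rho$ large, as in the proof of Theorem~\ref{thm:pd}.
\end{proof}

Stability of $A$ guarantees a symmetric singular vector for the smallest singular value of $\cL_A$ \cite{BN}. One might hope that it does the same for the largest, and the counterexamples of \cite{KV} do not exclude this, since they are singular matrices. Example~\ref{ex:eight} shows that it does not, and no numerical computation is needed.

\begin{proposition}\label{prop:stable}
For every $n\ge8$, there is a real $n$-by-$n$ matrix $A$ with $A+A^\top\prec0$ and $\sigma_1^->\sigma_1^+$.
\end{proposition}

\begin{proof}
Let $H_1:=(H_0+K_0^2)/4$ and $A_\varepsilon:=-(I+\varepsilon K_0+\varepsilon^2H_1)$. Then $A_\varepsilon+A_\varepsilon^\top\prec0$ for small $\varepsilon$. The operator $\cL_{K_0}$ is skew-adjoint and $\cL_{H_1}$ is self-adjoint, so
\[
\cL_{A_\varepsilon}^*\cL_{A_\varepsilon}=4\,\mathrm{Id}+\varepsilon^2\big(4\cL_{H_1}-\cL_{K_0}^2\big)+O(\varepsilon^3).
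\]
Furthermore,
\[
\big(4\cL_{H_1}-\cL_{K_0}^2\big)(Y)=H_0Y+YH_0-2K_0YK_0^\top=\Phi_{H_0,\,i\sqrt2K_0}(Y).
\]
By Lemma~\ref{lem:quat}, the largest odd eigenvalue of this operator is strictly greater than its largest even eigenvalue. Hence $\sigma_1^->\sigma_1^+$ for $A_\varepsilon$ whenever $\varepsilon>0$ is small enough.

For $n>8$, take $A_\varepsilon\oplus(-\frac12I)$. As $\varepsilon\to0$, the new singular values tend to $3/2$ or $1$, while the original ones tend to $2$. So the strict inequality persists.
\end{proof}

\section{Conclusion}

The Byers--Nash conjecture is true exactly for $n\le6$. In these orders it is the first of $\skewn{n}$ inequalities between the even and odd singular values, all of which hold for complex matrices too. In order seven, the optimal shift of the index is one. For complex positive definite Jordan-Kronecker products, the corresponding inequalities at the lower end of the spectrum hold exactly for $n\le7$.

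Several questions remain. We do not know the optimal shift for Lyapunov operators of order $n\ge8$, or the supremum of $\sigma_1^-/\sigma_1^+$ over all orders. We do not know whether a stable counterexample of order seven exists, or whether real positive definite pairs have the lower interlacing property for $8\le n\le15$. Finally, the proof of Corollary~\ref{cor:factor} is not constructive, and it would be interesting to have an algorithm that computes the symmetric factors.

\appendix
\section{}

\begin{proposition}\label{prop:numbers}
The polynomials in \eqref{eq:P} and \eqref{eq:R} satisfy
\[
\cA(P_6)=12,\qquad \cA(y_1P_7)=-4(z_1+\dots+z_7),\qquad \cA(R_7)=288 .
\]
\end{proposition}

\begin{proof}
For $w=(w_1,w_2,w_3)=(a,b,c)$, let $\pi(w):=(a+b)(a+c)(b+c)$. Let $\Omega$ be the set of the $48$ signed permutations of $(1,2,3)$. The only monomial of $\pi$ that is odd in every variable is $2abc$. Therefore
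\begin{equation}\label{eq:signs}
\text{the sum of }\ \frac{\pi(w)}{8abc}\ \text{ over the eight sign changes of $w$ equals } 2,
\end{equation}
and its sum over $\Omega$ equals $12$. If $x$ is a rearrangement of $w$ and $y=-w$, then $\pi(x)=\pi(w)$, $\pi(y)=-\pi(w)$ and
\begin{equation}\label{eq:vand}
\prod_{i,j}(x_i-y_j)=8abc\,\pi(w)^2,\qquad
\Delta(x,y)=-8abc\,\pi(w)^2\Delta(x)\Delta(w).
\end{equation}

\medskip
\noindent\emph{The first identity.} By its degree, $\cA(P_6)$ is a constant. We evaluate it as the sum of $P_6/\Delta$ over all arrangements $(x,y)$ of $\pm1,\pm2,\pm3$. In a nonzero term, $x$ contains no pair of opposite numbers. So $x\in\Omega$, and $y$ is a rearrangement of $-x$. The factors $x_i+y_j$ with $i>j$ force $y_1=-x_1$ and then $y_2=-x_2$. Thus $y=-x$, and $P_6=-\pi(x)^3\Delta(x)^2$. By \eqref{eq:vand}, the term equals $\pi(x)/(8x_1x_2x_3)$. The sum over $\Omega$ is $12$.

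\medskip
\noindent\emph{The second identity.} Since $\cA(y_1P_7)$ is symmetric and homogeneous of degree one, it equals $\gamma(z_1+\dots+z_7)$ for some constant $\gamma$. We sum over the arrangements of $\pm1,\pm2,\pm3,v$, which gives $\gamma v$, and let $v\to\infty$.

In a nonzero term, the four numbers $x_i$ contain no opposite pair, so one of them is $v$. The degrees of $y_1P_7$ in $x_1,x_2,x_3,x_4$ are $6,5,6,7$, while $\Delta$ has degree $6$ in each variable. Hence only the terms with $x_4=v$ contribute to $\gamma$. In these terms, $y=-w$ with $w=(a,b,c)\in\Omega$, and $x=(x_1,x_2,x_3)$ is a rearrangement of $w$. The leading coefficients of $y_1P_7$ and of $\Delta$ in $x_4$ are, respectively,
\[
y_1\,\pi(x)\pi(y)(x_3+y_1)^2\prod_{i\le j\le3}(x_i-y_j)\qquad\text{and}\qquad-\Delta(x,y).
\]
By \eqref{eq:vand},
\[
\gamma=\sum_{w\in\Omega}\ \sum_x\frac{a\,g(x)}{8abc\,\Delta(x)\Delta(w)},\qquad
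g(x):=(x_3-a)^2\prod_{i\le j\le3}(x_i+w_j).
\]
For fixed $w$, only the four rearrangements with $x_3\ne a$ contribute:
\[
\begin{array}{c|c|l}
x&\Delta(x)/\Delta(w)&g(x)/\pi(w)\\ \hline
(a,b,c)&+1&8abc\,(a-c)^2\\
(b,a,c)&-1&4bc\,(a+b)(a-c)^2\\
(a,c,b)&-1&4ac\,(b+c)(a-b)^2\\
(c,a,b)&+1&2c\,(a+c)(b+c)(a-b)^2
\end{array}
\]
The signed sum of the last column is
\[
4bc(a-b)(a-c)^2-2c(b+c)(a-c)(a-b)^2=2c(a+b)\Delta(w).
\]
Consequently,
\[
\gamma=\sum_{w\in\Omega}\frac{\pi(w)}{8abc}\cdot\frac{2(a^2c+abc)}{\Delta(w)} .
\]
The first factor is symmetric in $a,b,c$. The alternating sum of $abc$ is zero, and that of $a^2c$ is $-\Delta(w)$. So the second factor sums to $-2$ over the six permutations of $w$. By \eqref{eq:signs}, $\gamma=-4$.

\medskip
\noindent\emph{The third identity.} Again $\cA(R_7)$ is a constant, and
\[
\frac{R_7}{\Delta}=\frac{\pi(x)^2\prod_{i<j}(y_i+y_j)}{\prod_{i,j}(x_i-y_j)} .
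\]
We sum over the arrangements of $\pm1,\pm2,\pm3,0$. In a nonzero term, the four numbers $y_j$ contain no opposite pair. So $x=(a,b,c)\in\Omega$, and $y$ is one of the $24$ rearrangements of $(-a,-b,-c,0)$. The numerator is then $abc\,\pi(x)^3$, and the denominator is $8(abc)^2\pi(x)^2$. Each term equals $\pi(x)/(8abc)$, and the total is $24\cdot12=288$.
\end{proof}

\end{document}
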